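# Variance algorithm for ill-conditioned log-concave distributions

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given for estimating the variance matrix of the distribution $e^{-\phi}$ on $\mathbb R^N$ from values and gradients of $\phi$. The function must be strongly convex, with bounded and Lipschitz second derivatives, but the constants in these assumptions enter the cost only through their logarithms. The number of evaluations is linear in $N$, apart from powers of logarithms and of $1/\epsilon$. The estimate has root-mean-square logarithmic error at most $\epsilon$ over the $N$ principal directions, so a small fraction of directions may be estimated badly. The logarithm of the normalizing constant is obtained to within $\epsilon N$ at the same cost. For the variance, order $N$ evaluations are necessary even when the distribution is normal.

## 1. Introduction

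Davidon (1968) showed that about $N$ gradient evaluations suffice to find both the minimum of a quadratic function $\phi$ and the variance of the normal distribution $e^{-\phi}$. For other functions he kept the word "variance" for the inverse of the matrix of second derivatives. The two meanings can be far apart. If
$$\phi(x)=\sum_i\Big(\sqrt{x_i^2+\gamma^2}+\gamma x_i^2\Big)$$
with $\gamma$ small, that inverse at the minimum is about $\gamma I$, while the variance of the distribution is about $2I$. We ask whether the statistical variance can be had at nearly Davidon's cost when the distribution is far from normal.

DEFINITION: The *local variance* of $\phi$ at $x$ is $W(x)=(\nabla^2\phi(x))^{-1}$. The *true variance*, $\Sigma$, is the covariance matrix of the density $e^{-\phi}/Z$, where $Z=\int e^{-\phi}$. The *distance* between two positive definite matrices is
$$d(V,\Sigma)=\Big(\sum_i\log^2\lambda_i\Big)^{1/2},$$
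where the $\lambda_i$ are the eigenvalues of $V^{-1}\Sigma$.

Throughout, $N\ge2$, and a number $\Gamma\ge2$ is known such that, for all $x$ and $x'$,
$$\Gamma^{-1}I\preceq\nabla^2\phi(x)\preceq\Gamma I,\qquad \|\nabla^2\phi(x)-\nabla^2\phi(x')\|\le\Gamma|x-x'|,\qquad |\nabla\phi(0)|\le\Gamma. \tag{1}$$
An *evaluation* gives $\phi$ and its gradient at one point. Arithmetic is exact and is not counted. We prove that
$$N\big(\epsilon^{-1}\log(N\Gamma/\epsilon)\big)^{C}$$
evaluations give, with probability at least $9/10$, a matrix $V$ with $d(V,\Sigma)\le\epsilon\sqrt N$. Here $C$ is a large absolute constant. Thus $\Gamma$ may be any power of $N$, and there need be no linear coordinates in which $\phi$ is well conditioned.

Earlier methods form the covariance of a sample. Extending Jia *et al.* (2021), Kook and Vempala (2024) treat a general log-concave distribution with about $N^{3.5}$ function values. For convex bodies, Liu *et al.* (2026) use about $N^3$ membership tests. With gradients, the bound of Kook and Zhang (2024) is at least $N^{3/2}$ times the condition number. Hofgard and Lindsey (2026) construct preconditioners by Gaussian cooling.

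The guarantees for general distributions and bodies hold in every direction, and in this respect they are stronger than ours. But relaxing them to the distance $d$ does not make sampling cheap. The covariance of fewer than $N$ points is singular, and even one point from an ill-conditioned normal distribution costs nearly $N$ gradients (Chewi *et al.*, 2023). We know of no earlier bound for the present problem which is both subquadratic in $N$ and polylogarithmic in $\Gamma$.

Our algorithm solves a polylogarithmic number of randomly perturbed minimization problems, and combines the local variances at their solutions. It rests on three observations:

- A simple recursion in local variances finds the scale of most directions (Theorem 3).
- Passing to differences of several copies of the variable removes the need to know the mean (Theorem 5).
- Ordered log-concave functions whose integrals agree within a factor $e^{\delta N}$, with $\delta$ small, have nearly the same variance in most directions (Theorem 4).

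Several devices are borrowed. Perturbed minimization is used for sampling by Bardsley *et al.* (2014), and Langevin dynamics on a Moreau envelope by Durmus *et al.* (2018). Step (3) discretizes the covariance formula of Helffer and Sjöstrand (1994), with a coupling estimate as in Dalalyan (2017). Steps (1) and (2) are related to the $\ell$-position and Milman's ellipsoids (see Pisier, 1989). Theorem 4 is in the spirit of Eldan and Klartag (2014), and bounds third moments as in Eldan (2013).

## 2. The algorithm

The input consists of $\Gamma$ and a number $\delta$, $0<\delta\le1/10$, which controls the accuracy. Put
$$\ell=\log(N\Gamma/\delta),\qquad \theta=\delta/\ell .$$
The letters $C$ and $c$ denote positive absolute constants, not always the same. A quantity is *moderate* if it is at most $e^{C\ell}$. The letter $\xi$ denotes a standard normal vector, and $\|\cdot\|_F$ is the Frobenius norm.

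For $K\ge2$, let $Q$ be a $(K-1)\times K$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$, and put $U=Q\otimes I$. Thus $U$ takes $K$ points, $x=(x_1,\dots,x_K)$, to $K-1$ normalized differences. It is unaffected by a common translation of the points. For $\tau>0$ define
$$\Phi_K(z)=\min_{Ux=z}\sum_j\phi(x_j),\qquad \chi_{K,\tau}(y)=\min_x\Big\{\sum_j\phi(x_j)+\frac{|Ux-y|^2}{2\tau}\Big\}. \tag{2}$$

There are four steps.

(1) Start with $V=\Gamma I$, and repeat the following $T=\lceil\ell/\theta\rceil$ times. Change coordinates by $V^{-1/2}$, so that $V$ becomes the unit matrix. Draw $\xi$, find the points $x_1,x_2$ attaining $\chi_{2,1}(\xi)$, and define $V^+$ by
$$(V^+)^{-1}=V^{-1}+\Big(V+\tfrac12W(x_1)+\tfrac12W(x_2)\Big)^{-1}.$$
Call the last matrix, expressed in the original coordinates, $V_R$.

(2) From now on use the coordinates in which $V_R$ is the unit matrix. Put
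$$K=\lceil1/\theta\rceil,\quad n=(K-1)N,\quad \tau=\theta^8,\quad \chi=\chi_{K,\tau},\quad \psi(z)=\chi(z)+\tfrac12\tau|z|^2 .$$

(3) Put $\eta=\tau^{10}$. Start with $z=0$ and the $n\times n$ matrix $Y=0$. Repeat $m=\lceil\tau^{-12}\rceil$ times, with a new $\xi$ each time,
$$z^+=z-\eta\nabla\psi(z)+\sqrt{2\eta}\,\xi,\qquad Y^+=Y+\eta\big(I-\nabla^2\psi(z)\,Y\big).$$
Let $\bar Y$ be the average of the final matrices from $M=\lceil\tau^{-6}\rceil$ independent runs.

(4) Among the symmetric matrices with eigenvalues in $[\tau/2,1/\tau]$, let $\hat Y$ be nearest to $\bar Y$ in Frobenius norm. Choose the positive definite $N\times N$ matrix $V$ to minimize $d(\hat Y,I_{K-1}\otimes V)$, and return it in the original coordinates.

Evaluations are used only to compute the functions $\chi_{K,\tau}$ and their derivatives.

## 3. Analysis of the algorithm

In this section the minima in (2), and the local variances there, are taken as exact. Their errors are treated in Section 4. We normalize $\min\phi=0$, and write $X$ for a random vector with density $e^{-\phi}/Z$ and $\mu$ for its mean.

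We use the following known results. In (A) and (B), $X_0$ is a log-concave random vector in $\mathbb R^k$, $k\ge2$, with mean zero and unit covariance.

(A) For locally Lipschitz $f$, $\operatorname{Var}f(X_0)\le C\log k\cdot E|\nabla f(X_0)|^2$ (Klartag, 2023).

(B) If $p$ is finite, non-negative, convex and positively homogeneous, then $Ep(\xi)\le C\log k\cdot Ep(X_0)$ (Bizeul and Klartag, 2025, Theorem 1.5, together with (A)).

(C) Suppose $\alpha I\preceq\nabla^2f\preceq\beta I$ on $\mathbb R^k$, with $\alpha>0$, and let $x^*$ minimize $f$. The distribution $e^{-f}$ has Poincaré constant at most $1/\alpha$, and covariance between $I/\beta$ and $I/\alpha$. Its marginals obey the same bounds on second derivatives. These are consequences of Brascamp and Lieb (1976) and the Cramér–Rao inequality. Integration by parts also gives
$$Ef\le f(x^*)+k,\qquad E|x-x^*|^2\le k/\alpha,\qquad E|x-x^*|^4\le k(k+2)/\alpha^2,\qquad E|\nabla f|^2\le k\beta .$$

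(D) The function $d$ is the Riemannian distance with length element $\|V^{-1/2}\,dV\,V^{-1/2}\|_F$. It is independent of the linear coordinates, and $d(V,V')\ge\|\log V-\log V'\|_F$ (Bhatia, 2007, Chapter 6).

(E) A convex function on a ball in $\mathbb R^k$ can be minimized, to within $\omega$ times its variation on the ball, with $O(k\log(k/\omega))$ values and gradients (Vaidya, 1996).

We first express the derivatives needed by the algorithm through local variances.

THEOREM 1: If $x$ attains $\chi_{K,\tau}(y)$, then
$$\nabla\chi_{K,\tau}(y)=\frac{y-Ux}{\tau},\qquad \nabla^2\chi_{K,\tau}(y)=\Big(\tau I+U\operatorname{diag}\big(W(x_1),\dots,W(x_K)\big)U^{\mathsf T}\Big)^{-1}.$$
The second formula, with $\tau=0$, holds for $\Phi_K$. Also $0\le\chi_{K,\tau}\le\Phi_K$, and both vanish at the origin.

PROOF: Put $F(x)=\sum_j\phi(x_j)$. The Legendre transform of $\chi_{K,\tau}$ is $F^*(U^{\mathsf T}g)+\tau|g|^2/2$, and that of $\Phi_K$ is the same with $\tau=0$. The condition for the minimum in (2) is $\nabla F(x)=U^{\mathsf T}g$, where $g=(y-Ux)/\tau$ is the gradient at $y$. The matrices of second derivatives of a function and its transform are inverse to each other, which gives the formula. The last assertions follow from (2), on placing every $x_j$ at the minimum of $\phi$ when $y=0$. *QED.*

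Next we show that $\phi$ is small on a normal distribution only slightly narrower than the true one.

THEOREM 2: There is an absolute constant $b\in(0,1]$ with the following property. Put $B=b\ell^{-2}\Sigma^{1/2}$. For every $K\ge2$, and every centred normal vector $z$ with covariance at most $I_{K-1}\otimes B^2$,
$$E\Phi_K(z)\le3KN .$$

PROOF: The statement does not depend on the linear coordinates, so we use the original ones. By (C), $\phi(\mu)\le E\phi(X)\le N$. Let $p$ be the gauge of the convex set $\{v:\phi(\mu+v)\le2N\}$. If $p(v)>1$, convexity gives
$$2N=\phi\big(\mu+v/p(v)\big)\le N+\phi(\mu+v)/p(v).$$
Hence $p(v)\le1+\phi(\mu+v)/N$ for all $v$, and $Ep(X-\mu)\le2$. By (B), $Ep(\Sigma^{1/2}\xi)\le C\ell$.

For a unit vector $u$, conditioning on $u\cdot\xi$ gives $p(\Sigma^{1/2}u)\le\sqrt{2\pi}\,Ep(\Sigma^{1/2}\xi)$. So $p(B\xi)$ has mean and Lipschitz constant at most $Cb/\ell$. For small $b$, Gaussian concentration shows that it exceeds 1 with probability at most $\exp(-c\ell^2/b^2)$.

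By (1) and (C), $E\phi(\mu+B\xi)^2\le CN^2\Gamma^4$. Schwarz's inequality now gives $E\phi(\mu+B\xi)\le3N$ if $b$ is small enough. By Jensen's inequality, the same holds for a centred normal vector of smaller covariance.

Finally, take $x_j=\mu+(U^{\mathsf T}z)_j$ in the definition of $\Phi_K$. Each $(U^{\mathsf T}z)_j$ is centred and normal, with covariance at most $B^2$. *QED.*

STEP (1) reduces an overestimate until it has roughly the right scale in most directions. In the original coordinates each iteration adds at most $\Gamma I$ to $V^{-1}$, so always
$$\Gamma^{-1}I\preceq V^{-1}\preceq(T+1)\Gamma I. \tag{3}$$
Hence in every coordinate system used, $\phi$ satisfies (1) with a moderate constant in place of $\Gamma$.

THEOREM 3: With probability at least $0.98$, both of the following hold in the coordinates in which $V_R=I$:

(a) $\operatorname{tr}\Sigma^{1/2}\le C\ell^3N/\theta$;

(b) at most $C\theta N$ eigenvalues of $\Sigma$ are less than $\theta^2$.

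PROOF: Consider one iteration, condition on its starting matrix $V$, and use the coordinates in which $V=I$. Write $\chi$ for $\chi_{2,1}$, and put
$$g=\nabla\chi(\xi),\qquad S=\nabla^2\chi(\xi),\qquad \rho=E\operatorname{tr}S=E\,g\cdot\xi .$$
The last equality is Gaussian integration by parts. By Theorem 1, $0\preceq S\preceq I$ and $(V^+)^{-1}=I+S$.

(a) Let $\sigma(V)$ be the sum of the square roots of the eigenvalues of $V^{-1}B^2$. This number is independent of the coordinates. The trace of the square root is concave, so
$$\sigma(V^+)=\operatorname{tr}(B^2+BSB)^{1/2}\le\sigma(V)+\tfrac12\operatorname{tr}SB .$$
Since $\chi$ is convex and non-negative, $g\cdot B\xi\le\chi(B\xi)+g\cdot\xi$. Integrating by parts and using Theorem 2,
$$E\operatorname{tr}SB=E\,g\cdot B\xi\le6N+\rho\le7N .$$
Initially $\sigma\le N$, because $\Sigma\preceq\Gamma I$. Therefore $E\sigma(V_R)\le N+4NT$, and Markov's inequality gives (a) with probability $0.99$.

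(b) Let $k$ be the number of eigenvalues of $\Sigma$ less than $\theta^2$ in the current coordinates, and let $P$ project onto their eigenvectors. We show that
$$k\le\max(8\rho,\;13\theta N). \tag{4}$$
We may suppose $k>8\rho$. Since $\nabla\chi(0)=0$ and $0\preceq\nabla^2\chi\preceq I$,
$$|g|^2\le g\cdot\xi,\qquad \phi(x_1)+\phi(x_2)\le\chi(\xi)\le\tfrac12|\xi|^2 .$$
Let $X_1,X_2$ be copies of $X$, independent of each other and of $\xi$. Put $a=3\theta\le1/10$ and $y_j=(1-a)X_j+ax_j$.

Write $h$ for differential entropy, so that $h(X)=E\phi(X)+\log Z$. Gibbs' inequality and convexity give
$$h(y_j)\le E\phi(y_j)+\log Z\le h(X)+aE\phi(x_j).$$
Also $h(y_1,y_2\mid\xi)=2h(X)+2N\log(1-a)$. The mutual information between $\xi$ and $y=(y_1,y_2)$ is therefore at most
$$\tfrac12aN-2N\log(1-a)\le9\theta N .$$

On the other hand, $Ux=\xi-g$, so
$$a^{-1}PUy=P\xi-Pg+\frac{1-a}{a}\,PU(X_1,X_2).$$
The last term is centred and independent of $\xi$. Thus $y$ determines $P\xi$ with mean square error at most $\rho+k\theta^2/a^2<k/4$. Estimating a $k$-dimensional standard normal vector with this error requires mutual information at least $(k/2)\log4$. Hence $k\log2\le9\theta N$, which proves (4).

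Each iteration increases $\log\det V^{-1}$ by at least $\frac12\operatorname{tr}S$. By (3), the sum of $\operatorname{tr}S$ over all iterations is at most $CN\ell$. With probability $0.99$, therefore, some iteration has $\rho\le CN\ell/T\le C\theta N$. Apply (4) to that iteration. Afterwards $V$ only decreases, so the eigenvalues of $V^{-1}\Sigma$ only increase. *QED.*

STEP (2) replaces $\phi$ by a function $\psi$ whose second derivatives lie between $\tau$ and $2/\tau$. The resulting distribution need not be close in total variation to that of the true differences. The next theorem shows that much less will do.

THEOREM 4: Let $f_0\le f_1$ be twice continuously differentiable on $\mathbb R^n$, $n\ge2$. Suppose, for some $\Gamma_1\ge2$ and $\Delta\ge1$, that
$$\Gamma_1^{-1}I\preceq\nabla^2f_i\preceq\Gamma_1I,\qquad |\nabla f_i(0)|\le\Gamma_1,\qquad \int e^{-f_1}\ge e^{-\Delta}\int e^{-f_0}.$$
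Then their true variances satisfy $d(\Sigma_0,\Sigma_1)\le C\sqrt\Delta\,\log(n\Gamma_1)$.

PROOF: Put $w=f_1-f_0$. For $0\le t\le1$ the function $f_t=f_0+tw$ obeys the same bounds on derivatives. Let $\Sigma_t$ be its true variance, and put $a(t)=\log\int e^{-f_t}$. Then $a'=-E_tw\le0$ and $a''=\operatorname{Var}_tw$, so
$$\int_0^1t\,a''(t)\,dt=a'(1)+a(0)-a(1)\le\Delta .$$
By (C), $a''\le\Gamma_1E_t|\nabla w|^2\le L$, where $L=(n\Gamma_1)^C$. Splitting the integral at $1/L$ and using Schwarz's inequality,
$$\int_0^1\sqrt{a''(t)}\,dt\le1+\sqrt{\Delta\log L}.$$

Let $X_0$ be a point drawn from $e^{-f_t}$, centred and then multiplied by $\Sigma_t^{-1/2}$. For a symmetric matrix $A$ with $\|A\|_F=1$, differentiation under the integral gives
$$\operatorname{tr}\big(A\,\Sigma_t^{-1/2}\Sigma_t'\,\Sigma_t^{-1/2}\big)=-\operatorname{Cov}_t(X_0\cdot AX_0,\;w).$$
By (A), $\operatorname{Var}(X_0\cdot AX_0)\le C\log n$. So the curve $\Sigma_t$ has speed at most $C\sqrt{a''\log n}$ in the metric of (D). Its length bounds the distance. *QED.*

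Let $\Sigma_\psi$ be the true variance of $\psi$. In the next theorem $Z$ and $\Sigma$ refer to the coordinates of step (2).

THEOREM 5: If (a) and (b) of Theorem 3 hold, then
$$\Big|\log\int e^{-\psi}-K\log Z\Big|\le C\delta n,\qquad d(\Sigma_\psi,\;I_{K-1}\otimes\Sigma)\le C\ell\sqrt{\delta n}.$$

PROOF: Write $\Phi=\Phi_K$, and define $\Phi^\circ$ by integrating, instead of minimizing, over the common translation:
$$e^{-\Phi^\circ(z)}=\int_{Ux=z}\exp\Big(-\sum_j\phi(x_j)\Big).$$
The total integral of $e^{-\Phi^\circ}$ is $Z^K$. After normalization it is the density of $U(X_1,\dots,X_K)$, where the $X_j$ are independent copies of $X$. So its mean is zero, and its variance is exactly $I_{K-1}\otimes\Sigma$. We pass from $\Phi^\circ$ to $\psi$ in three stages.

(i) *From $\Phi^\circ$ to $\Phi$.* The set $Ux=z$ has dimension $N$. On it, $\sum_j\phi(x_j)$ lies between two quadratics with minimum $\Phi(z)$, whose curvatures and reciprocal curvatures are moderate. Hence
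$$|\Phi^\circ-\Phi|\le CN\ell\le C\delta n .$$

(ii) *From $\Phi$ to $\chi$.* Let $v$ be centred and normal, with covariance
$$A=I_{K-1}\otimes\big(\tau^{-1}I+(\delta B)^{-2}\big)^{-1}.$$
Theorem 2 applies to $v/\delta$. By convexity,
$$E\Phi\big((1-\delta)z+v\big)\le\Phi(z)+3\delta KN .$$

Given $y$, choose $z$ with $\chi(y)=\Phi(z)+|z-y|^2/2\tau$. Let $G$ be the convolution of $e^{-\Phi}$ with the normal density of covariance $\tau I$. For any probability measures $\nu$ and $\nu'$, Jensen's inequality gives
$$-\log E_\nu e^{-\Phi}\le E_{\nu'}\Phi+\mathrm{KL}(\nu'\,\|\,\nu),$$
where KL is relative entropy. Take $\nu$ normal with mean $(1-\delta)y$ and covariance $\tau I$, and take $\nu'$ to be the law of $(1-\delta)z+v$. Since $A\preceq\tau I$, we obtain
$$-\log G\big((1-\delta)y\big)\le\chi(y)+3\delta KN+\frac{K-1}{2}\log\det\big(I+\tau(\delta B)^{-2}\big).$$

An eigenvalue of $\Sigma$ which is at least $\theta^2$ contributes at most $C\tau\ell^4/(\delta\theta)^2\le C\delta$ to the last logarithm. There are at most $C\theta N$ others, and by (C) each contributes at most $C\ell$. So that logarithm is at most $C\delta N$. Exponentiate and integrate over $y$, using $\int G=\int e^{-\Phi}$. Together with $\chi\le\Phi$, this gives
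$$\int e^{-\Phi}\le\int e^{-\chi}\le e^{C\delta n}\int e^{-\Phi}.$$

(iii) *From $\chi$ to $\psi$.* Let $u$ be normal with mean $\mu$ and covariance $\Sigma$, independent of $X$. Integrate first over $u$, and then apply Jensen's inequality to $X$:
$$Ee^{-\tau|X-u|^2/2}\ge\det(I+\tau\Sigma)^{-1/2}\exp\big(-\tfrac12\operatorname{tr}\tau\Sigma(I+\tau\Sigma)^{-1}\big)\ge\det(I+\tau\Sigma)^{-1}.$$
This lower bound therefore holds for some fixed point $u$. By Theorem 3(a),
$$\log\det(I+\tau\Sigma)\le2\sqrt\tau\operatorname{tr}\Sigma^{1/2}\le C\delta^3N .$$
Now $|U(X_1,\dots,X_K)|^2\le\sum_j|X_j-u|^2$, whatever $u$ is. This is why the algorithm need not know a centre. Using $\chi\le\Phi$ and (i),
$$\int e^{-\chi}\ge\int e^{-\psi}\ge e^{-C\delta n}\int e^{-\Phi^\circ(z)-\tau|z|^2/2}\,dz\ge e^{-C\delta n}Z^K .$$

The integrals belonging to $\Phi^\circ,\Phi,\chi,\psi$ thus agree within a factor $e^{C\delta n}$, which proves the first assertion.

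By Theorem 1 and (C), all four functions satisfy the bounds on second derivatives in Theorem 4, with $\Gamma_1$ moderate. The gradients of the last three vanish at the origin. That of $\Phi^\circ$ is moderate there, since $E\nabla\Phi^\circ=0$ and $E|z|$ is moderate under $e^{-\Phi^\circ}$. Apply Theorem 4, with $\Delta=C\delta n\ge1$, to the pairs
$$(\Phi^\circ-C\delta n,\ \Phi),\qquad(\chi,\ \Phi),\qquad(\chi,\ \psi),$$
and add the three distances. *QED.*

STEP (3) finds $\Sigma_\psi$. If $\nabla^2\psi$ were constant, $Y$ would converge to its inverse. In general its expectation approximates the true variance. Because $Y$ is bounded in operator norm, few runs are needed.

THEOREM 6: $E\|\bar Y-\Sigma_\psi\|_F\le C\tau^2\sqrt n$.

PROOF: Let $r_s$ be the stationary solution of $dr=-\nabla\psi(r)\,ds+\sqrt2\,dw$, where $w$ is a Brownian motion. Drive one run of step (3) by the increments of $w$, and call its iterates $z^{(k)},Y^{(k)}$. Put $t=m\eta$, so that $\tau^{-2}\le t\le2\tau^{-2}$. Write $\|\cdot\|_2$ for root-mean-square length.

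For $s\le\eta$, (C) gives $\|r_s-r_0\|_2\le s\sqrt{2n/\tau}+\sqrt{2sn}\le3\sqrt{sn}$. The map $z\mapsto z-\eta\nabla\psi(z)$ contracts by the factor $1-\eta\tau$. Hence
$$\|z^{(k+1)}-r_{(k+1)\eta}\|_2\le(1-\eta\tau)\|z^{(k)}-r_{k\eta}\|_2+4\eta^{3/2}\sqrt n/\tau .$$
Summing,
$$\|z^{(m)}-r_t\|_2\le e^{-\tau t}\sqrt{n/\tau}+4\sqrt{\eta n}/\tau^2\le C\tau^3\sqrt n . \tag{5}$$

By induction, $Y^{(k)}$ is $\sqrt{\eta/2}$ times the sum of the Jacobians of $z^{(k)}$ with respect to the preceding normal vectors. Gaussian integration by parts therefore gives
$$EY^{(m)}=2^{-1/2}\operatorname{Cov}(z^{(m)},w_t).$$

We compute the same expression for $r_t$. Put $R=\operatorname{Cov}(r_t,r_0)$ and
$$q=\int_0^t\nabla\psi(r_s)\,ds=\sqrt2\,w_t-r_t+r_0 .$$
The stationary process is reversible, so $R$ is symmetric and $\operatorname{Cov}(r_t,q)=\operatorname{Cov}(r_0,q)$. Since $r_0$ is independent of $w$, the latter is $\Sigma_\psi-R$. It follows that
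$$2^{-1/2}\operatorname{Cov}(r_t,w_t)=\tfrac12\operatorname{Cov}(r_t,\;r_t-r_0+q)=\Sigma_\psi-R .$$
The Poincaré inequality gives $\|R\|\le e^{-\tau t}/\tau$. Bessel's inequality gives
$$\|\operatorname{Cov}(z^{(m)}-r_t,\,w_t)\|_F\le\sqrt t\,\|z^{(m)}-r_t\|_2 .$$
With (5), these show that $\|EY^{(m)}-\Sigma_\psi\|_F\le C\tau^2\sqrt n$.

Finally, $\|Y^+\|\le(1-\eta\tau)\|Y\|+\eta$, so $\|Y^{(m)}\|\le1/\tau$. Hence $E\|\bar Y-E\bar Y\|_F^2\le n/(\tau^2M)\le\tau^4n$. *QED.*

STEP (4) extracts one $N\times N$ matrix from $\bar Y$. It uses the distance $d$, rather than an average of blocks, so that the exceptional directions of different blocks do not accumulate.

## 4. Convergence

We can now prove the main result.

THEOREM 7: Let $\phi$ satisfy (1), let $0<\epsilon\le1/2$, and put $\delta=c\epsilon^2/\log^2(N\Gamma/\epsilon)$, with $c$ a sufficiently small absolute constant. The algorithm can be carried out with at most
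$$N\big(\epsilon^{-1}\log(N\Gamma/\epsilon)\big)^C$$
evaluations, in such a way that $d(V,\Sigma)\le\epsilon\sqrt N$ with probability at least $9/10$.

PROOF: Suppose first that the minima and local variances are exact. By Theorems 3 and 6 and Markov's inequality, with probability at least $0.96$ Theorem 5 applies and $\|\bar Y-\Sigma_\psi\|_F\le C\tau^2\sqrt n$.

By (C), $\Sigma_\psi$ belongs to the convex set onto which step (4) projects. So the projection does not increase this error. The segment from $\hat Y$ to $\Sigma_\psi$ stays above $\tau I/2$, and (D) gives $d(\hat Y,\Sigma_\psi)\le C\tau\sqrt n$. By the choice of $V$ and the triangle inequality,
$$\sqrt{K-1}\;d(V,\Sigma)=d(I\otimes V,\,I\otimes\Sigma)\le2\,d(\hat Y,\,I\otimes\Sigma)\le C\ell\sqrt{\delta n}.$$
Thus $d(V,\Sigma)\le C\ell\sqrt{\delta N}$, which is at most $\epsilon\sqrt N/2$ when $c$ is small.

It remains to count evaluations and allow for inexactness. There are $J=T+mM\le(\ell/\delta)^C$ iterations. With probability $0.99$, all the normal vectors drawn have moderate length; otherwise the algorithm may stop. All iterates are then moderate.

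Each iteration minimizes a strongly convex function of $KN$ variables. Its minimum lies in a known ball of moderate radius, and its curvatures and their reciprocals are moderate. By (E), the minimizing points are found to within $\omega$ with
$$CK^2N\big(\ell+\log(1/\omega)\big)$$
evaluations of $\phi$. At each of these points, $N+1$ gradients at spacing $\omega$ give $\nabla^2\phi$, and hence $W$, with an error which is a moderate multiple of $\omega$.

Compare the exact and inexact computations on the same normal vectors. The minimum of a strongly convex function is Lipschitz under perturbations of its gradient. The matrix $\nabla^2\phi$ is Lipschitz. Every matrix inverted, or whose square root is taken, has a moderate inverse. So each iteration is Lipschitz, with a moderate constant, in the current iterate and coordinate matrix.

The final discrepancy in $V_R$ and $\bar Y$ is therefore at most $\omega e^{C\ell J}$. Take $\log(1/\omega)$ to be a large enough multiple of $\ell J$. The triangle inequality above then gives $d(V,\Sigma)\le\epsilon\sqrt N$ for the inexact computation. The number of evaluations is at most $CK^2N\ell J^2$, which has the stated form. *QED.*

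COROLLARY: Let $\phi$ satisfy (1), and let $0<\alpha\le1/2$. With $N(\alpha^{-1}\log(N\Gamma/\alpha))^C$ evaluations one obtains a matrix $V$ with the following property, with probability at least $9/10$. There is a subspace of dimension at least $(1-\alpha)N$ on which
$$e^{-\alpha}\,u\cdot Vu\le\operatorname{Var}(u\cdot X)\le e^{\alpha}\,u\cdot Vu .$$

To see this, take $\epsilon=\alpha^{3/2}$. At most $\alpha N$ eigenvalues of $V^{-1}\Sigma$ then have $|\log\lambda_i|>\alpha$, and the remaining eigenvectors span the subspace. The algorithm does not identify this subspace.

The power of $N$ cannot be reduced, as the usual rotation argument shows.

THEOREM 8: Let $N\ge4$ and $\Gamma=2$. No randomized algorithm making at most $N/4$ evaluations achieves $d(V,\Sigma)\le\sqrt N/12$, with probability at least $9/10$, for every quadratic $\phi$ satisfying (1).

PROOF: Take $\phi(x)=x\cdot(I+P)x/2$, where $P$ is a uniformly random orthogonal projection of rank $\lfloor N/2\rfloor$. Condition on the random choices of the algorithm and the answers it receives at the points $x_i$. These determine $P$ on the span of the vectors $Px_i$ and $(I-P)x_i$. On the orthogonal complement $P$ remains uniformly distributed, by induction on the number of evaluations. Let $k_1,k_2$ be its rank and nullity there, and let $k$ be the smaller. Then $k\ge N/8$.

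Let $P'$ be a conditionally independent copy of $P$. We have
$$E\|P-P'\|_F^2=\frac{2k_1k_2}{k_1+k_2}\ge k,\qquad \|P-P'\|_F^2\le2k .$$
So $\|P-P'\|_F^2\ge k/2$ with probability at least $1/3$. In that event, (D) shows that the two true variances are at distance at least $(\log2)\sqrt N/4>\sqrt N/6$.

An algorithm with the stated accuracy would return a matrix within $\sqrt N/12$ of both with probability at least $4/5$. Since $1/3+4/5>1$, this is impossible. *QED.*

## 5. Determinants and the normalizing constant

Theorem 7 implies $|\log\det V-\log\det\Sigma|\le\epsilon N$. For a normal distribution, the determinant and the minimum of $\phi$ determine $Z$. In general a further computation is needed.

THEOREM 9: Under the assumptions of Theorem 7, and with a number of evaluations of the same form, $\log Z$ can be estimated to within $\epsilon N$ with probability at least $9/10$.

PROOF: Perform steps (1) and (2). For $0\le a\le1$ put $\psi_a=a\chi+\tau|z|^2/2$. Differentiating in $a$ gives
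$$\log\int e^{-\psi}=\frac n2\log\frac{2\pi}\tau-\int_0^1E_a\chi\,da,$$
where $E_a$ refers to the distribution $e^{-\psi_a}$. Draw $a$ uniformly, run the recursion for $z$ in step (3) with $\psi_a$ in place of $\psi$, and record $\chi$ at the last point. Let $\bar\chi$ be the average of $M$ independent records.

The coupling (5) holds for every $\psi_a$. Since $|\nabla\chi(z)|\le|z|/\tau$ and $\|r_t\|_2\le\sqrt{n/\tau}$, replacing the last point by $r_t$ changes a record by at most $C\tau^{3/2}n$ in mean absolute value. Since $0\le\chi(z)\le|z|^2/2\tau$, (C) bounds the standard deviation of $\chi(r_t)$ by $Cn/\tau^2$. Hence
$$E\Big|\bar\chi-\int_0^1E_a\chi\,da\Big|\le C\tau n .$$

By Theorems 3 and 5 and Markov's inequality, with probability at least $0.96$ the number
$$\frac12\log\det V_R+\frac1K\Big(\frac n2\log\frac{2\pi}\tau-\bar\chi\Big)$$
is within $C\delta N$ of $\log Z$ in the original coordinates. Adding a constant to $\phi$ changes this number and $\log Z$ equally, so the normalization $\min\phi=0$ is immaterial. Inexact minimization is treated as in Theorem 7. *QED.*

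## 6. Conclusion

Under (1), the true variance can be found in all but a small fraction of directions with nearly linearly many evaluations, however far the distribution is from normal. The only information required is the location of a minimum and the local variance there, for polylogarithmically many perturbed problems.

The result concerns orders of growth. The exponent $C$ given by the proof is several hundred, and the parameters of Section 2 are not proposed for practical use. The exceptional directions are also a real limitation: one of them may dominate the variance of a given parameter. The following questions are left open:

1. Whether nearly linearly many evaluations give the variance within a constant factor in every direction.
2. Whether the smoothness assumptions in (1) can be dropped, so as to include convex bodies given by separating planes.
3. What the least power of $1/\epsilon$ is.
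4. Whether rank-one corrections can carry the local variances from one minimization to the next, instead of forming them afresh.
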